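# Smoothed GEAR: On the Dimension of the Cube-Root Barrier in Decision Making with Auxiliary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision rule for a long-term outcome can be learned from an experiment after imputing that outcome from an auxiliary sample. The GEAR method of Cai, Song and Lu (2021) does so at the cube-root rate. One experiment serves a whole family of outcome models, and we determine for how many of them this rate is unavoidable. We assume a known propensity score, a covariate density bounded above and below, an outcome model linear in known bounded features, an auxiliary sample of at least comparable size, and a twice continuously differentiable value with a nondegenerate maximum.

For linear rules, a smoothed GEAR attains a convergence exponent above $\rho\in[1/3,1/2)$ outside a set of optimal rules of Hausdorff dimension at most $1/(1-2\rho)$. The cube-root barrier thus occupies at most three dimensions, however many covariates there are. For additive quadratic rules it occupies at most five. Under rank and noise conditions, no estimator improves these dimensions on a generic experiment. Under such conditions, for linear rules with $r$ covariates and $s$ intermediate outcomes entering linearly, an exponent above $1/3$ can be guaranteed for almost every outcome model exactly when $r\ge4$ and $s\ge5$. The best exponent is then $1/2-1/(2\min\{r,s-1\})$.

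## 1 Introduction

Many treatments are chosen for their effect on an outcome that appears only after the experiment has ended. The experimental sample then records covariates $X$, a treatment $A$ and intermediate outcomes $M$. An auxiliary sample records $X$, $M$ and the long-term outcome $Y$. Cai, Song and Lu (2021) fit a model for $\mathbb E(Y\mid M,X)$, with parameter $\lambda$, in the auxiliary sample and maximize the imputed value in the experimental sample. Their Lemma 3.3 shows that the resulting rule, called GEAR, estimates the optimal decision rule (ODR) at rate $n^{-1/3}$, where $n$ is the size of the experiment.

The usual argument that this rate cannot be improved hides a perturbation of the treatment effect next to the optimal decision boundary. With auxiliary data, the position of that boundary depends on $\lambda$, which is no part of the law of $(X,A,M)$. An experiment that is hard for one long-term outcome need not be hard for another. This paper asks how many ODRs a single experiment can make hard at once.

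A rough count suggests the answer for linear rules. A barely undetectable perturbation has squared $L^2$ norm of order $1/n$. Oscillating perturbations along different hyperplanes are nearly orthogonal, so a bounded treatment effect has room for about $n$ of them. At the cube-root scale, each affects a ball of rules of radius $\delta=n^{-1/3}$. Finally, $n=\delta^{-3}$ such balls cover a set of dimension three.

Our contributions are as follows. Write $\rho_k=1/2-1/(2k)$, so that $\rho_3=1/3$.

First, we give one estimator whose convergence exponent exceeds $\rho_k$ outside a small set of ODRs, for all $k\in[3,r]$ simultaneously. The set has Hausdorff dimension at most $k$ for linear rules, and at most $2k-1$ for additive quadratic rules. The treatment effect and the covariate density need not be continuous.

Second, under rank and noise conditions, we prove that every estimator has an exceptional set at least this large on a generic experiment. This holds for all real $k$ in the linear case and all integer $k$ in the quadratic case.

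Third, we find the best exponent available for almost every $\lambda$. For linear rules it increases with the number of intermediate outcomes, starting from the fifth, until the number of covariates limits it. It is attained with a centered normal limit, which yields confidence regions for the ODR.

Value search (Zhang et al., 2012) belongs to the cube-root problems of Kim and Pollard (1990). Horowitz (1992, 1993) showed for binary response models that smoothing gives the optimal rate $n^{-b/(2b+1)}$ when $b$ derivatives are available. Wu and Wang (2021) brought this method to treatment rules. Feng et al. (2022) and Chen and Gao (2025) obtained minimax rates for thresholds and for integrals over hypersurfaces. These faster rates rest on smoothness assumed at the boundary of interest, and the lower bounds allow the least favorable law to change with $n$. We use the same smoothing device without that additional smoothness, and our lower bounds concern one fixed experiment. Imputation from intermediate outcomes is studied by Athey et al. (2019) and, for targeting, by Yang et al. (2020).

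Several tools come from analysis. The smoothing property of the Radon transform is classical (Falconer, 1980; Natterer, 1986). For quadratic rules we use the local smoothing theorem of Guth et al. (2020), as extended by Gao et al. (2023). Dimension bounds were derived from estimates of this kind by Wolff (2000). Our theorems are a statistical counterpart of the generic singularity spectra of Jaffard (2000). One of our two priors is made of ridgelets (Candès, 1999), and the lower bounds are individual rates in the sense of Antos et al. (2000).

Section 2 sets out the framework. Section 3 presents the estimator and its properties, Section 4 the lower bounds, and Section 5 a discussion. All proofs are in the appendix.

## 2 Statistical Framework

### 2.1 Experimental Sample and Auxiliary Sample

The experimental sample consists of $n=N_E$ independent copies of $(X,A,M)$, with $X=(X^{(1)},Z)\in\mathbb X=[-1,1]^r$, $r\ge2$, $A\in\{0,1\}$ and $M\in\mathbb R^s$. We call their law $P$ the *experiment*. An independent auxiliary sample consists of $N_U$ copies of $(X,M,Y)$. Let $\mu_U(m,x)$ be its regression function.

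Throughout, $c$ and $C$ are positive constants that do not depend on $n$. We write $\mathcal H^\alpha$ for Hausdorff measure and $\dim$ for Hausdorff dimension.

### 2.2 Assumptions

**(A1).** The identification conditions of Cai et al. (2021) hold: stable unit treatment values, no unmeasured confounding, comparability and surrogacy. The propensity score $\pi(x)$ is known and bounded away from 0 and 1.

**(A2).** In the experiment, $X$ has a density $f$ bounded away from 0 and $\infty$ on $\mathbb X$.

**(A3).** $\mu_U(m,x)=\mu_0(x)+\lambda^\top\Phi(m,x)$, where $\mu_0$ is bounded and $\Phi$ is a known bounded map into $\mathbb R^p$, $p\ge2$.

**(A4).** $n=O(N_U)$, and the auxiliary sample provides an estimator with $\widehat\lambda-\lambda=O_p(N_U^{-1/2})$.

The simplest case of (A3) is $\Phi=M$, so that $p=s$.

### 2.3 Value Function and Optimal Decision Rule

For $x=(x_1,z)$, consider the rules
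$$
d(x;\beta)=\mathbb I\{\ell(x;\beta)>0\},\qquad \ell(x;\beta)=x_1+\beta^\top\phi(z).
$$
We treat two bases, indexed by their degree $D$:

- *Linear rules* ($D=1$): $\phi(z)=(1,z_1,\dots,z_{r-1})^\top$.
- *Additive quadratic rules* ($D=2$): $\phi(z)=(1,z_1,\dots,z_{r-1},z_1^2,\dots,z_{r-1}^2)^\top$.

The parameter $\beta$ ranges over a closed ball $\mathbb B\subset\mathbb R^v$, where $v=1+D(r-1)$. Fixing the coefficient of $x_1$ removes the scale ambiguity. Define
$$
W=\Big\{\frac{A}{\pi(X)}-\frac{1-A}{1-\pi(X)}\Big\}\Phi(M,X),\qquad \psi(\beta)=\mathbb E\{W d(X;\beta)\}\in\mathbb R^p.
$$
By Lemma 3.1 of Cai et al. (2021), the value of $d(\cdot;\beta)$ is $V(\beta)=\lambda^\top\psi(\beta)$ up to an additive constant. The function $\psi$ depends on the experiment alone.

We call $\lambda$ *regular* if:

1. $V$ has a unique maximizer $\beta_0=\beta_0(\lambda)$ on $\mathbb B$, and it is an interior point;
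2. $\psi$ is twice continuously differentiable near $\beta_0$;
3. $H=-\nabla^2V(\beta_0)$ is positive definite.

This is condition (A10) of Cai et al. (2021), imposed on each coordinate of $\psi$, together with the nondegeneracy used in their proof. It makes the regret $V(\beta_0)-V(\beta)$ comparable to $\|\beta-\beta_0\|^2$.

The regular $\lambda$ form an open set. On that set, the implicit function theorem gives
$$
\partial\beta_0/\partial\lambda=H^{-1}\nabla\psi(\beta_0)^\top. \tag{1}
$$
The *rank* of $\lambda$ is the rank of this matrix. It counts the directions in which the outcome model can move the ODR. Since $\nabla\psi(\beta_0)^\top\lambda=0$, it is at most $\min\{v,p-1\}$.

Given an experiment and a sequence of estimators $\widetilde\beta$, define the *slow set*
$$
\mathcal F(\rho;\widetilde\beta)=\big\{\beta_0(\lambda):\ \lambda\text{ is regular, and }\|\widetilde\beta-\beta_0(\lambda)\|=O_p(n^{-\rho'})\text{ holds under }\lambda\text{ for no }\rho'>\rho\big\}.
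$$
Thus $\mathcal F(1/3;\widetilde\beta)$ collects the ODRs at which the estimator does not beat the cube-root exponent.

## 3 Proposed Method

### 3.1 Smoothed Value Estimator

Let $K$ be a real, even Schwartz function whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\mathcal K(t)=\int_{-\infty}^tK$ and $h_j=2^{-j}$. Define
$$
\widehat\psi_j(\beta)=\frac1n\sum_{i=1}^nW_i\,\mathcal K\{\ell(X_i;\beta)/h_j\},\qquad
\widehat V_j=\widehat\lambda^\top\widehat\psi_j,\qquad
\widehat\beta_j\in\arg\max_{\mathbb B}\widehat V_j .
$$
Any fixed bounded augmentation term with conditional mean zero given $X$ may be added to $W$. The proofs use only the boundedness of $W$ and its conditional mean.

### 3.2 Implementation Details

**Bandwidth.** We follow Lepski (1990). Let $\mathcal J=\{j:(\log^2n/n)^{1/3}\le h_j\le n^{-1/r}\}$. Let $\widehat j$ be the smallest $j\in\mathcal J$ such that
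$$
\|\widehat\beta_j-\widehat\beta_l\|\le (nh_l)^{-1/2}\log n\quad\text{for all } l\in\mathcal J,\ l>j.
$$
The *smoothed GEAR* is $\widehat\beta^S=\widehat\beta_{\widehat j}$. If $\mathcal J$ is empty, we use the unsmoothed GEAR.

**Standard errors.** For a given $j$, put $\widehat H=-\nabla^2\widehat V_j(\widehat\beta_j)$ and
$$
\widehat\Omega=\frac1{nh_j}\sum_{i=1}^n(\widehat\lambda^\top W_i)^2K\{\ell(X_i;\widehat\beta_j)/h_j\}^2\phi(Z_i)\phi(Z_i)^\top .
$$

### 3.3 Theoretical Properties

Let $\psi_j=\mathbb E\widehat\psi_j$. The rules at which smoothing has a large bias form the Borel set
$$
\mathcal E_k=\Big\{\beta\in\mathbb R^v:\ \sum_{j\ge0}h_j^{1-k}\|\nabla\psi_{j+1}(\beta)-\nabla\psi_j(\beta)\|^2=\infty\Big\}.
$$
This set does not depend on $\lambda$. The next lemma shows that it is small in every experiment.

**Lemma 3.1.** *Assume (A1)–(A3), and let $3<k\le r$. If $D=1$, then $\mathcal H^k(\mathcal E_k)=0$. If $D=2$, then $\dim\mathcal E_k\le2k-1$.*

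**Theorem 3.1 (Rate and Asymptotic Distribution).** *Assume (A1)–(A4), and let $3<k\le r$. Let $\lambda$ be regular with $\beta_0\notin\mathcal E_k$. Then*
$$
\|\widehat\beta^S-\beta_0\|=O_p(n^{-\rho_k}\log n).
$$
*For $j=\lceil k^{-1}\log_2n\rceil$, we have $\|\widehat\beta_j-\beta_0\|=O_p(n^{-\rho_k})$. If in addition $\mathbb E\{(\lambda^\top W)^2\mid X\}\ge c$, then*
$$
\sqrt{nh_j}\;\widehat\Omega^{-1/2}\widehat H(\widehat\beta_j-\beta_0)\overset{\mathcal D}{\longrightarrow}N(0,I_v).
$$

**Corollary 3.1 (Size of the Slow Set).** *Under (A1)–(A4), the following hold in every experiment.*

*(i) For all $k\in[3,r]$, $\ \dim\mathcal F(\rho_k;\widehat\beta^S)\le1+D(k-1)$.*

*(ii) For Lebesgue-almost every regular $\lambda$ of rank at least $\kappa$, Theorem 3.1 applies with $k=\kappa$ if $D=1$ and $\kappa\ge4$. It applies with every $k\in(3,(\kappa+1)/2)$ if $D=2$.*

**Remark 3.1.** The bound in (i) does not grow with $r$. With twelve continuous covariates, the cube-root barrier occupies at most 3 of the 12 dimensions of linear rules, and at most 5 of the 23 dimensions of additive quadratic rules.

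## 4 Lower Bounds

An estimator tailored to one particular experiment can be very accurate for that experiment. A lower bound must therefore range over a neighborhood of experiments. We show that each estimator fails on all but a meager part of it.

### 4.1 A Neighborhood of Experiments

Fix an experiment $P^\circ$ satisfying (A1)–(A3), with associated function $\psi^\circ$. Fix a regular $\lambda^\circ$ with ODR $\beta^\circ$. We need two more conditions.

**(A5).** The rank of $\lambda^\circ$ is $\kappa=\min\{v,p-1\}$, and $\Sigma(x)=\mathrm{Cov}(\Phi\mid X=x,A=1)\succeq cI_p$ under $P^\circ$.

**(A6).** The auxiliary observations have a law $Q_\lambda$ that depends only on $\lambda$ and is continuous in total variation.

Let $u=\lambda^\circ/\|\lambda^\circ\|^2$. For a small continuous function $g$ on $\mathbb X$, obtain $P_g$ from $P^\circ$ by multiplying the conditional law of $M$ given $X=x$, $A=1$ by
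$$
1+\frac{g(x)}{f(x)}\,u^\top\Sigma(x)^{-1}\{\Phi(m,x)-\mathbb E^\circ(\Phi\mid X=x,A=1)\}.
$$
The law of $(X,A)$ is unchanged. Generating the unobserved $Y$ from its auxiliary conditional law preserves (A1). The function $\psi$ becomes
$$
\psi_g=\psi^\circ+u\,\mathcal Rg,\qquad \mathcal Rg(\beta)=\int_{\mathbb X}g(x)d(x;\beta)\,dx. \tag{2}
$$

Let $\mathbb B_0$ be a small closed ball around $\beta^\circ$. The continuous $g$ with $\mathcal Rg\in C^2(\mathbb B_0)$ form a separable Banach space under
$$
\|g\|_*=\|g\|_\infty+\|\mathcal Rg\|_{C^2(\mathbb B_0)}.
$$
Let $\mathcal G$ be its open ball of radius $\eta$ around 0, and let $\Lambda$ be a closed ball around $\lambda^\circ$. We take $\mathbb B_0$, then $\Lambda$, then $\eta$ sufficiently small, independently of the estimator. Every $\lambda\in\Lambda$ is then regular of rank $\kappa$ under every $P_g$, $g\in\mathcal G$. Denote its ODR by $\beta_g(\lambda)$.

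A property holds for *generic* $g$ if it holds on a countable intersection of dense open subsets of $\mathcal G$. Such $g$ are dense, by Baire's theorem.

### 4.2 Optimality of the Dimensions and Rates

Below, $\widetilde\beta$ is an arbitrary sequence of estimators. It may use $P^\circ$, $f$ and $\pi$. The finite auxiliary sample size $N_U$ may grow arbitrarily fast with $n$.

**Theorem 4.1 (Dimension Lower Bound).** *Assume (A1)–(A3), (A5) and (A6), with $r\ge3$ and $\kappa=v$. For generic $g$, the experiment $P_g$ satisfies*
$$
\dim\mathcal F(\rho_k;\widetilde\beta)\ge1+D(k-1).
$$
*This holds simultaneously for all real $k\in[3,r]$ if $D=1$, and for all integers $k\in[3,r]$ if $D=2$.*

**Theorem 4.2 (Almost Everywhere Lower Bound).** *Assume (A1)–(A3), (A5) and (A6). If $D=1$, let $k=\max\{3,\kappa\}$. If $D=2$, suppose $r\ge3$ and let $k=r$. For generic $g$ and Lebesgue-almost every $\lambda\in\Lambda$,*
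$$
\liminf_{n\to\infty}\ \Pr_{g,\lambda}\big\{\|\widetilde\beta-\beta_g(\lambda)\|\le n^{-\rho_k}/\log n\big\}=0 .
$$

**Remark 4.1.** Theorem 4.1 matches Corollary 3.1(i). In particular, the dimensions three and five are exact.

**Remark 4.2.** Take $D=1$ and $\Phi=M$, so that $\kappa=\min\{r,s-1\}$. If $\kappa\le3$, Theorem 4.2 shows that the exponent of GEAR cannot be improved, even after discarding a null set of outcome models. If $\kappa\ge4$, Corollary 3.1(ii) gives the rate $n^{-\rho_\kappa}$, and Theorem 4.2 shows that a further factor $\log n$ cannot be gained. For $D=2$, $r\ge4$ and $\kappa=v$, the supremum of the attainable exponents is $\rho_r$.

### 4.3 An Example

The conditions hold in a bounded version of the linear simulation design of Cai et al. (2021). Let $X$ be uniform, $\pi=1/2$, $\Phi=M$, and
$$
M=A\,\Gamma\begin{pmatrix}X^{(1)}\\ \phi(Z)\end{pmatrix}+\epsilon^M,\qquad Y=\lambda^\top M+\epsilon^Y.
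$$
Here $\Gamma$ is an $s\times(v+1)$ matrix of full rank. The errors are independent, with $\epsilon^M$ uniform on a cube and $\epsilon^Y$ standard normal.

Suppose $\Gamma^\top\lambda^\circ=(1,\beta^{\circ\top})^\top$, where $\beta^\circ$ is interior to $\mathbb B$ and $\sup_z|\beta^{\circ\top}\phi(z)|<1$. The treatment effect is then $\ell(x;\beta^\circ)$, the function $\psi^\circ$ is polynomial near $\beta^\circ$, and $H=2^{-r}\int\phi\phi^\top dz$ is positive definite. Near $\lambda^\circ$, the ODR is obtained by dividing $\Gamma^\top\lambda$ by its first coordinate. The rank is therefore $\min\{v,s-1\}$.

For linear rules with $r\ge6$, the best exponent that can be guaranteed around this design is $1/3$ for $s=2,3,4$. It is $3/8$, $2/5$ and $5/12$ for $s=5,6,7$.

## 5 Discussion

Under the conditions above, one experiment can force the cube-root rate on a three-dimensional set of linear rules, or a five-dimensional set of additive quadratic rules, and on no set of larger dimension. Intermediate outcomes are usually added to make surrogacy credible. They can also improve the attainable rate, because they let the ODR range over more rules than the experiment can make hard.

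Our upper bounds and confidence regions are asymptotic and pointwise in $\lambda$. They do not certify that a particular $\lambda$ avoids the exceptional set. For additive quadratic rules we have not determined the exact dimension at non-integer $k$. Bases with interactions or higher degrees also remain open.

---

Appendix A proves the analytic estimates behind Lemma 3.1. Appendix B proves the statistical results.

## A Integrals over Decision Boundaries

### A.1 Averages over Parabolas

We use the following case of the local smoothing theorem. Guth et al. (2020) proved the theorem for the wave equation. Gao et al. (2023) extended it to Fourier integral operators in $2+1$ dimensions with cinematic curvature.

**Local smoothing.** *Let $\varphi(\xi,\zeta)$ be real, smooth and homogeneous of degree one on an open cone in $\mathbb R^2\setminus\{0\}$, with Hessian of rank one. Let $a(y,\xi,\zeta)$ be a symbol of order $-1/2$, supported in a closed subcone and compactly supported in $y\in\mathbb R^3$. Then*
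$$
F\mapsto\int e^{i\{y_1\xi+y_2\zeta+y_3\varphi(\xi,\zeta)\}}a(y,\xi,\zeta)\widehat F(\xi,\zeta)\,d\xi\, d\zeta
$$
*is continuous from $L^4_{\rm comp}(\mathbb R^2)$ to the Sobolev space $W^{\sigma,4}(\mathbb R^3)$ for every $\sigma<1/2$.*

**Lemma A.1.** *Let $0<\sigma<1/2$, $0<h\le1$, and let $J$ be any translate of $[0,1]^2$. Suppose $F\in L^4(\mathbb R^2)$ vanishes for $|z|>1$ and has frequencies $1\le h|\xi|\le4$ in its first variable. Then*
$$
\mathcal PF(t,w)=\int F(t-w_1z-w_2z^2,z)\,dz
\quad\text{satisfies}\quad
\|\mathcal PF\|_{L^4(\mathbb R\times J)}\le C_\sigma h^\sigma\|F\|_4 .
$$

*Proof.* (A.) A shear $F(t,z)\mapsto F(t-b_1z-b_2z^2,z)$ preserves the hypotheses and the norm, and translates $w$. We may therefore take $J=[1,2]^2$. Insert into $\mathcal P$ a smooth compactly supported factor $\chi(z)$ equal to 1 on $[-1,1]$. Then $\mathcal PF=(2\pi)^{-2}\int m\widehat F$, where
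$$
m=e^{i\xi t}\int\chi(z)\,e^{i\{(\zeta-\xi w_1)z-\xi w_2z^2\}}dz .
$$

(B.) Let $(t,w)$ range over a compact subset of $\{w_2>0\}$. Where $|\zeta|\ge C|\xi|$, the phase has no critical point, so $m$ and its derivatives decay rapidly. This region and the bounded frequencies contribute a smoothing operator.

Where $|\zeta|\le2C|\xi|$, complete the square around $z_*=(\zeta-\xi w_1)/(2\xi w_2)$:
$$
m=e^{i(y_1\xi+y_2\zeta+y_3\zeta^2/\xi)}\int\chi(z_*+z)e^{-i\xi w_2z^2}dz,\qquad
y=\Big(t+\frac{w_1^2}{4w_2},\,-\frac{w_1}{2w_2},\,\frac1{4w_2}\Big).
$$
By stationary phase, the last integral is a symbol of order $-1/2$. The map $(t,w)\mapsto y$ is a diffeomorphism, and $\zeta^2/\xi$ has Hessian of rank one. Local smoothing shows that $\mathcal P$ maps $L^4_{\rm comp}$ to $W^{\sigma,4}_{\rm loc}(\{w_2>0\})$.

(C.) Let $\chi_1(w)$ be a smooth cutoff equal to 1 on $J$ and compactly supported in $\{w_2>0\}$. The operator $\chi_1\mathcal P$ commutes with translations in $t$. Its value at $t$ involves $F$ only within a bounded distance of $t$. Summing over unit intervals gives $\|\chi_1\mathcal PF\|_{W^{\sigma,4}(\mathbb R^3)}\le C\|F\|_4$.

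The function $\chi_1\mathcal PF$ has $t$-frequencies $1\le h|\xi|\le4$. Bernstein's inequality for such functions bounds its $L^4$ norm by $Ch^\sigma$ times its $W^{\sigma,4}$ norm. $\square$

### A.2 Proof of Lemma 3.1

(A.) *Reduction to Lebesgue measure.* Let $F$ be one entry of $f(x)\mathbb E(W\mid X=x)\phi(z)^\top$, extended by zero outside $\mathbb X$. It is bounded. Write $K_h=h^{-1}K(\cdot/h)$, and let $F_j$ be the convolution of $F$ in $x_1$ with $K_{h_{j+1}}-K_{h_j}$. Then $F_j$ has frequencies $1\le h_j|\xi|\le4$ in $x_1$, and
$$
\sum_j\|F_j\|_2^2\le C,\qquad \|F_j\|_4\le C.
$$
The corresponding entry of $\nabla\psi_{j+1}-\nabla\psi_j$ is
$$
\Delta_j(\beta)=\int F_j\{-\beta^\top\phi(z),z\}\,dz .
$$

Suppose $\mathcal H^\alpha(\mathcal E_k)>0$. By Frostman's lemma (Mattila, 1995, Theorem 8.8), $\mathcal E_k$ carries a nonzero compactly supported measure $\nu$ that gives mass at most $t^\alpha$ to each ball of radius $t$.

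The frequencies of $\Delta_j$ have norm at most $4\sqrt v/h_j$. Hence $\Delta_j=\Delta_j*\omega_j$, where $\omega_j=h_j^{-v}\omega(\cdot/h_j)$ for a fixed even Schwartz function $\omega$. Summing over dyadic annuli gives $|\omega_j|*\nu(\beta)\le Ch_j^{\alpha-v}(1+\|\beta\|)^{-v-1}$. By Jensen's inequality, for $q\ge1$,
$$
\int|\Delta_j|^q\,d\nu\le Ch_j^{\alpha-v}\int|\Delta_j(\beta)|^q(1+\|\beta\|)^{-v-1}d\beta. \tag{3}
$$
We obtain a contradiction once we show that $\sum_jh_j^{1-k}\int|\Delta_j|^2d\nu<\infty$ for every entry.

(B.) *Linear rules.* Take $\alpha=k$ and write $\beta=(t,w)$. Then $\Delta_j(t,w)=(2\pi)^{-1}\int\widehat F_j(\xi,\xi w)e^{-i\xi t}d\xi$. Plancherel's identity and the substitution $\zeta=\xi w$ give
$$
\|\Delta_j\|_2^2=\frac1{2\pi}\iint|\widehat F_j(\xi,\zeta)|^2|\xi|^{1-r}d\zeta\,d\xi\le Ch_j^{r-1}\|F_j\|_2^2 .
$$
Since $v=r$, (3) yields $h_j^{1-k}\int|\Delta_j|^2d\nu\le C\|F_j\|_2^2$, which is summable.

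(C.) *Additive quadratic rules.* Take any $\alpha>2k-1$. Write $\beta^\top\phi(z)=t+\sum_i(w_{i1}z_i+w_{i2}z_i^2)$. Up to the sign of $t$, $\Delta_j$ is obtained from $F_j$ by applying $\mathcal P$ successively in $z_1,\dots,z_{r-1}$, with the other variables held fixed. Each step preserves the frequency support in the first variable.

Lemma A.1 and Fubini's theorem therefore bound the $L^4$ norm of $\Delta_j$ on every unit cube by $Ch_j^{\sigma(r-1)}$. Since $v=2r-1$, (3) gives
$$
\int|\Delta_j|^4d\nu\le Ch_j^{\alpha-1-(2-4\sigma)(r-1)} .
$$
For $\sigma$ close to $1/2$, this exponent exceeds $2(k-1)$. The Cauchy–Schwarz inequality then gives the required summability. $\square$

## B Technical Proofs

We use one observation twice. If $\lambda$ is regular, then $\ell(\cdot;\beta_0)$ vanishes somewhere in the interior of $\mathbb X$. Otherwise, arbitrarily small shifts of the intercept would lead to points near which $\psi$ is constant, and continuity would force $H=0$. Consequently there is an open ball $O^\circ\subset(-1,1)^{r-1}$ such that
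$$
|\beta^\top\phi(z)|\le1-c\quad\text{for all } z\in O^\circ\text{ and all }\beta\text{ near }\beta_0. \tag{4}
$$

### B.1 Proof of Theorem 3.1

(A.) We first derive an expansion that is uniform over $j\in\mathcal J$.

(a1.) Let $e_1$ be the intercept direction. Then $\psi_j(\beta)=\int\psi(\beta-te_1)K_{h_j}(t)\,dt$. Since $\psi$ is bounded and Lipschitz, $\psi_j\to\psi$ uniformly.

Split $K_{h_j}$ using a smooth cutoff $\chi$ of small support that equals 1 near 0. The part with $\chi K_{h_j}$ converges to $\psi$ in $C^2$ near $\beta_0$. The other part equals $\mathbb E[W R_j\{\ell(X;\beta)\}]$, where $R_j(t)=\int_{-\infty}^t(1-\chi)K_{h_j}$. As $K$ is Schwartz, $\|R_j\|_{C^2}\to0$. Thus $\psi_j\to\psi$ in $C^2$ near $\beta_0$.

(a2.) For derivatives of order at most two, the summands of $\widehat\psi_j$ are bounded by $Ch_j^{-2}$ and have variance at most $Ch_j^{-3}$. They are $Cn$-Lipschitz in $\beta$. By Bernstein's tail inequality, a deviation of size $\epsilon\le1$ at one point has probability at most
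$$
C\exp(-c\epsilon^2nh_j^3)\le C\exp(-c\epsilon^2\log^2n).
$$
A union bound over $\mathcal J$ and a grid of mesh $n^{-2}$ gives $\max_{j\in\mathcal J}\|\widehat\psi_j-\psi_j\|_{C^2(\mathbb B)}=o_p(1)$.

(a3.) It follows that $\max_{j\in\mathcal J}\|\widehat\beta_j-\beta_0\|=o_p(1)$. Expanding the first-order condition and using (A4), we get, uniformly in $j\in\mathcal J$,
$$
\{H+o_p(1)\}(\widehat\beta_j-\beta_0)=U_j+b_j+O_p(n^{-1/2}), \tag{5}
$$
where
$$
U_j=(\nabla\widehat\psi_j-\nabla\psi_j)(\beta_0)^\top\lambda,\qquad b_j=(\nabla\psi_j-\nabla\psi)(\beta_0)^\top\lambda .
$$
Here $\mathbb E\|U_j\|^2\le C/(nh_j)$. Since $\beta_0\notin\mathcal E_k$, telescoping gives
$$
\|b_j\|\le\|\lambda\|\sum_{l\ge j}\|\nabla\psi_{l+1}(\beta_0)-\nabla\psi_l(\beta_0)\|=o(h_j^{(k-1)/2}).
$$

(B.) Let $j=\lceil k^{-1}\log_2n\rceil$, which belongs to $\mathcal J$ for large $n$. For $l\ge j$ we have $h_l^{(k-1)/2}\le(nh_l)^{-1/2}$. Therefore (5) gives $\|\widehat\beta_j-\beta_0\|=O_p(n^{-\rho_k})$.

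As $|\mathcal J|=O(\log n)$, Chebyshev's inequality also gives
$$
\max_{l\in\mathcal J,\,l\ge j}\sqrt{nh_l}\,\|\widehat\beta_l-\beta_0\|=O_p(\sqrt{\log n}).
$$
Hence $\widehat j\le j$ with probability tending to one. On that event, $\|\widehat\beta^S-\widehat\beta_j\|\le(nh_j)^{-1/2}\log n$. This proves the rate of $\widehat\beta^S$.

(C.) Write $h=h_j$ and $\Omega_n=nh\,\mathrm{Var}(U_j)$. Then
$$
\Omega_n=h^{-1}\mathbb E\big[(\lambda^\top W)^2K\{\ell(X;\beta_0)/h\}^2\phi(Z)\phi(Z)^\top\big]+O(h).
$$
Its eigenvalues are bounded above by (A2). They are bounded below by (4), the assumed lower bound on the conditional second moment, and the linear independence of the coordinates of $\phi$ on $O^\circ$.

The summands of $\sqrt{nh}\,U_j$ are $O\{(nh)^{-1/2}\}$. Lindeberg's theorem gives $\sqrt{nh}\,\Omega_n^{-1/2}U_j\to N(0,I_v)$. The other terms on the right of (5) are $o_p\{(nh)^{-1/2}\}$, and $\widehat H\to H$ in probability by (A.).

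Evaluated at $(\lambda,\beta_0)$, the statistic $\widehat\Omega$ has mean $\Omega_n+O(h)$ and variance $O\{(nh)^{-1}\}$. Also $\|\widehat\beta_j-\beta_0\|/h=o_p(1)$, because $k>3$. Substituting $(\widehat\lambda,\widehat\beta_j)$ therefore changes it by at most
$$
o_p(1)\cdot\frac1{nh}\sum_i\{1+|\ell(X_i;\beta_0)|/h\}^{-2}=o_p(1).
$$
Slutsky's lemma completes the proof. $\square$

### B.2 Proof of Corollary 3.1

(A.) For $k<k'\le r$, Theorem 3.1 gives $\mathcal F(\rho_k;\widehat\beta^S)\subset\mathcal E_{k'}$. Apply Lemma 3.1 and let $k'\downarrow k$. For $k=r$, the bound equals $v$ and is trivial.

(B.) For the values of $k$ in (ii), Lemma 3.1 gives $\mathcal H^\kappa(\mathcal E_k)=0$. Near a regular $\lambda$ of rank at least $\kappa$, some $\kappa$ coordinates of $\beta_0$ define a $C^1$ submersion into $\mathbb R^\kappa$, by (1). The projection of $\mathcal E_k$ on these coordinates is Lebesgue null, and so is its preimage under a submersion. Countably many neighborhoods suffice. Countably many $k$ also suffice, since $\mathcal E_k$ increases with $k$. $\square$

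### B.3 A Lower Bound at One Sample Size

Choose the neighborhoods of Section 4.1 so that (4) holds on $\mathbb B_0$. We also require, for all $g\in\mathcal G$ and $\lambda\in\Lambda$, that $\beta_g(\lambda)$ be interior to $\mathbb B_0$ and that
$$
\tfrac12\le\lambda^\top u\le2,\qquad cI\preceq-\nabla^2(\lambda^\top\psi_g)\preceq CI\ \text{ on }\mathbb B_0 . \tag{6}
$$
For small $\eta$, the density of $P_g$ relative to $P^\circ$ is at least $1/2$ and is affine in $g$. Hence $\chi^2(P_g,P_{g'})\le C\|g-g'\|_2^2$, and Pinsker's inequality gives
$$
\mathrm{TV}(P_g^{\otimes n},P_{g'}^{\otimes n})\le C\sqrt n\,\|g-g'\|_2. \tag{7}
$$

Fix $k\ge3$. Call a compact set $S\subset\mathbb B_0$ *$k$-hard* if it is of one of the following two types.

- **Flat type.** The number $k\le r$ is an integer, and $S\subset\beta_*+\Pi_k$ for some $\beta_*\in S$. Here $\Pi_k$ is the space of coefficient vectors that involve only the intercept and $z_1,\dots,z_{k-1}$. It has dimension $1+D(k-1)$.
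- **Slab type.** $D=1$, and there is an open ball $O\subset O^\circ$ with the following property. For all $x\in\mathbb R\times O$ and $\delta\le1$, the set $\{\beta\in S:|\ell(x;\beta)|\le\delta\}$ can be covered by $C\delta^{1-k}$ balls of radius $\delta$.

Define the success probability
$$
q_n(g,\lambda)=\Pr_{g,\lambda}\{\|\widetilde\beta-\beta_g(\lambda)\|\le n^{-\rho_k}/\log n\}.
$$
It is upper semicontinuous in $(g,\lambda)$, by (7), (A6) and the continuity of $\beta_g(\lambda)$.

**Lemma B.1.** *Let $g\in\mathcal G$, let $S$ be $k$-hard, and put $\delta=n^{-1/k}$. There are a random function $\gamma$ and an event $\mathcal A$ with $\Pr(\mathcal A)\to1$ such that, uniformly on $\mathcal A$,*
$$
\|\gamma\|_*=o(1),\qquad \sup_{\lambda\in\Lambda}\|\beta_{g+\gamma}(\lambda)-\beta_g(\lambda)\|=o(\delta).
$$
*Moreover, $\mathbb E\{\mathbb I_{\mathcal A}\,q_n(g+\gamma,\lambda)\}\to0$ uniformly over those $\lambda\in\Lambda$ with $\mathrm{dist}\{\beta_g(\lambda),S\}\le2\delta$.*

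*Proof.* Put $\epsilon=(\log n)^{-3/4}$ and $a=\epsilon\delta^{(k-1)/2}=\epsilon n^{-\rho_k}$. Then $a\le\epsilon\delta$ and $na^2\delta=\epsilon^2$.

(A.) We construct smooth functions $g_j$ whose number and $C^2$ norms are polynomial in $n$, with three properties.

- **(P1)** $\sum_jg_j(x)^2\le C\epsilon^2$ on $\mathbb X$.
- **(P2)** $\sum_j\|\nabla^i\mathcal Rg_j\|^2\le Ca^2\delta^{2-2i}$ on $\mathbb B_0$, for $i=1,2$.
- **(P3)** For each $\beta\in\mathbb B_0$ within $2\delta$ of $S$, there is a unit vector $e$ such that $\gamma_e=\sum_je_jg_j$ satisfies $\|\nabla\mathcal R\gamma_e(\beta)\|\ge ca$ and $\|\gamma_e\|_2^2\le Ca^2\delta$.

Each $g_j$ contains a factor $\chi(z)$. Here $\chi\ge0$ is a fixed nonzero smooth function, compactly supported in $O^\circ$, and in $O$ for the slab type. By (4),
$$
\nabla\mathcal Rg_j(\beta)=\int g_j\{-\beta^\top\phi(z),z\}\,\phi(z)\,dz\quad\text{on }\mathbb B_0. \tag{8}
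$$

(a1.) *Flat type.* Let $B\ge0$ be smooth and compactly supported, with $B=1$ on $[-1,1]$. For $j\in\mathbb Z^k$, put
$$
g_j(x)=\epsilon\,\chi(z)\,B\{\ell(x;\beta_*)/\delta-j_0\}\prod_{l=1}^{k-1}B(z_l/\delta-j_l),
$$
and retain the functions that are nonzero on $\mathbb X$. Their supports have bounded overlap and volume $O(\delta^k)$. This gives (P1), and also $\|\gamma_e\|_2^2\le C\epsilon^2\delta^k=Ca^2\delta$ for every unit vector $e$.

On the boundary of the rule $\beta$, we have $\ell(x;\beta_*)=(\beta_*-\beta)^\top\phi(z)$, which is Lipschitz in $z$. Fix $z_k,\dots,z_{r-1}$. Then only $O(\delta^{1-k})$ indices contribute to (8) or to its derivative. For each of them, the integral over $z_1,\dots,z_{k-1}$ is $O(\epsilon\delta^{k-1}\delta^{1-i})$. The $\ell^2$ norm over $j$ is therefore $O(a\delta^{1-i})$. Minkowski's inequality in the remaining variables gives (P2).

Now let $\beta$ be within $2\delta$ of $S$. Then $(\beta_*-\beta)^\top\phi(z)$ is within $O(\delta)$ of a Lipschitz function of $z_1,\dots,z_{k-1}$. So the set $J$ of indices for which $g_j$ is nonzero somewhere on the boundary has size $O(\delta^{1-k})$. On that boundary, $\sum_{j\in J}g_j\ge\epsilon\chi$. Take $e=|J|^{-1/2}\mathbb I_J$. The first coordinate of (8) gives (P3).

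(a2.) *Slab type.* Let $L$ be the $r$th derivative of a smooth compactly supported function, chosen so that $L=1$ on $[-3\sqrt r,3\sqrt r]$. Let $\{\beta_j\}$ be a maximal $\delta$-separated subset of $S$, and put
$$
g_j(x)=a\,\chi(z)\,L\{\ell(x;\beta_j)/\delta\}.
$$
At most $C\delta^{1-k}$ of these functions are nonzero at any point, which gives (P1).

With $w=(\beta_j-\beta)/\delta$, formula (8) gives
$$
\nabla\mathcal Rg_j(\beta)=a\int\chi\,\phi\,L(w^\top\phi)\,dz,\qquad
\nabla^2\mathcal Rg_j(\beta)=-\frac a\delta\int\chi\,\phi\phi^\top L'(w^\top\phi)\,dz .
$$
Write $w=(w_0,w')$. Both integrals vanish unless $|w_0|\le C(1+\|w'\|)$. Integrating by parts $r$ times along $w'$ bounds them by $C(1+\|w\|)^{-r}$. The vectors $w$ are 1-separated in $\mathbb R^r$, so the squares of these bounds have a bounded sum. This gives (P2).

For (P3), choose $j$ with $\|\beta_j-\beta\|\le3\delta$ and take $\gamma_e=g_j$. The first coordinate of its gradient is $a\int\chi$, and $\|g_j\|_2^2\le Ca^2\delta$.

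(B.) Let $\gamma=\sum_jG_jg_j$, with independent standard normal $G_j$. Let $\mathcal A$ be the event
$$
\|\gamma\|_\infty\le C\epsilon\sqrt{\log n},\qquad
\sup_{\mathbb B_0}\|\nabla^i\mathcal R\gamma\|\le Ca\delta^{1-i}\sqrt{\log n}\quad(i=1,2).
$$
By (P1), (P2) and Gaussian tail bounds, these inequalities hold on any grids of polynomial size with probability tending to one, if $C$ is large enough. On $\{\max_j|G_j|\le n\}$, all Lipschitz constants are polynomial in $n$. Sufficiently fine grids therefore give $\Pr(\mathcal A)\to1$.

On $\mathcal A$ we have $\|\gamma\|_*\le C(\log n)^{-1/4}$, so $g+\gamma\in\mathcal G$ for large $n$. By (2) and (6), the ODR moves by at most $C\sup\|\nabla\mathcal R\gamma\|=o(\delta)$.

(C.) Fix $\lambda$ as in the statement, and take $e$ from (P3) at $\beta_g(\lambda)$. Write $\gamma=\gamma^\perp+G\gamma_e$, where $G$ is standard normal and independent of $\gamma^\perp$. Condition on $\gamma^\perp$. Let $\mathcal I$ be the set of values of $G$ in $[-\epsilon^{-1/2},\epsilon^{-1/2}]$ for which $\mathcal A$ holds. For $t\in\mathcal I$, let $V_t$ and $\beta_{[t]}$ denote the value function and the ODR when $G=t$.

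(c1.) By (P2), $\|\nabla^2\mathcal R\gamma_e\|\le Ca/\delta$. Since $\beta_{[t]}$ is within $o(\delta)$ of $\beta_g(\lambda)$, (P3) gives $\|\nabla\mathcal R\gamma_e(\beta_{[t]})\|\ge ca$. For $t,t'\in\mathcal I$, the first-order conditions and (6) then yield
$$
C\|\beta_{[t]}-\beta_{[t']}\|\ge\|\nabla V_{t'}(\beta_{[t]})\|
=|t'-t|\,\lambda^\top u\,\|\nabla\mathcal R\gamma_e(\beta_{[t]})\|\ge ca|t'-t| .
$$
Any fixed value of $\widetilde\beta$ is therefore successful only on a set of $t$ of diameter at most $Cn^{-\rho_k}/(a\log n)=C(\log n)^{-1/4}$.

(c2.) By (7) and (P3), the laws of the data for any $t,t'\in\mathcal I$ are within total variation $C\epsilon^{-1/2}(na^2\delta)^{1/2}=C\sqrt\epsilon$. The auxiliary law does not depend on $t$. Replacing all these laws by one of them and integrating over $G$ gives
$$
\mathbb E\{\mathbb I_{\mathcal A}\,q_n(g+\gamma,\lambda)\mid\gamma^\perp\}
\le C(\log n)^{-1/4}+C\sqrt\epsilon+\Pr(|G|>\epsilon^{-1/2}).
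$$
The right side tends to zero and does not depend on $\lambda$ or $\gamma^\perp$. $\square$

### B.4 Proof of Theorem 4.1

(A.) *Indexing outcome models by their ODR.* Since $\kappa=v$, there is a $v$-dimensional subspace $T\subset\mathbb R^p$ on which $\nabla\psi^\circ(\beta^\circ)^\top$ is invertible. Take an open ball $\mathbb B_1\subset\mathbb B_0$ around $\beta^\circ$, with $\mathbb B_1$ and $\eta$ small.

For $\beta\in\mathbb B_1$ and $g\in\mathcal G$, the linear equation $\nabla\psi_g(\beta)^\top\lambda=0$ then has a unique solution $\lambda_g(\beta)$ in $\lambda^\circ+T$. This solution lies in $\Lambda$ and is continuous in $(g,\beta)$. By (6), $\beta_g\{\lambda_g(\beta)\}=\beta$. Both $\lambda_g$ and $\beta_g$ are Lipschitz, uniformly in $g$.

(B.) *Choice of a hard set.* Fix an admissible $k$ and put $\alpha=1+D(k-1)$.

If $k$ is an integer, let $S_0$ be a small closed ball in $\Pi_k$, with uniform probability measure $\nu$. Its translates in $\mathbb B_0$ are of flat type.

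Otherwise $D=1$. Let $S_0=[0,c]\times\mathcal C$, where $\mathcal C\subset\mathbb R^{r-1}$ is a small self-similar Cantor set of dimension $k-1$. Let $\nu$ be the product of the natural probability measures. The set $\mathcal C$ is covered by $C\delta^{1-k}$ balls of radius $\delta$. Over each ball, the condition $|\ell(x;\beta)|\le\delta$ confines the intercept to an interval of length $O(\delta)$. So the translates of $S_0$ are of slab type.

In both cases, $\nu$ gives mass at most $Ct^\alpha$ to balls of radius $t$. The $t$-neighborhood of $S_0$ has volume at most $Ct^{v-\alpha}$ for $t\le1$.

Let $b$ range over an open ball $\mathbb T$ such that $b+S_0\subset\mathbb B_1$, and define
$$
\bar q_n(g,b)=\int q_n\{g,\lambda_g(b+w)\}\,d\nu(w),\qquad
\mathcal U_m=\bigcup_{n\ge m}\{(g,b):\bar q_n(g,b)<1/m\}.
$$
By Fatou's lemma, $\bar q_n$ is upper semicontinuous. Thus $\mathcal U_m$ is open in $\mathcal G\times\mathbb T$.

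(C.) *Density of $\mathcal U_m$.* Fix $(g,b)$ and apply Lemma B.1 to $S=b+S_0$. The outcome model $\lambda_{g+\gamma}(b+w)$ depends on $\gamma$, whereas the lemma concerns a fixed $\lambda$. We bridge this difference with a random translation.

Let $b'$ be uniform on the ball of radius $\delta$ around $b$, and let $w\sim\nu$, independently of each other and of $\gamma$. Then $\beta'=b'+w$ has a Lebesgue density bounded by $C\delta^{\alpha-v}$.

Fix a realization of $\gamma$ for which $\mathcal A$ holds, and put $\beta=\beta_g\{\lambda_{g+\gamma}(\beta')\}$. By Lemma B.1, $\beta$ lies in the $2\delta$-neighborhood $S^{2\delta}\subset\mathbb B_1$ for large $n$. Uniqueness in (A.) gives $\lambda_{g+\gamma}(\beta')=\lambda_g(\beta)$. Hence $\beta'=\beta_{g+\gamma}\{\lambda_g(\beta)\}$ is a uniformly Lipschitz function of $\beta$. It follows that $\beta$ also has density at most $C\delta^{\alpha-v}$. Therefore
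$$
\mathbb E\{\mathbb I_{\mathcal A}\,\bar q_n(g+\gamma,b')\}
\le C\delta^{\alpha-v}\int_{S^{2\delta}}\mathbb E\big[\mathbb I_{\mathcal A}\,q_n\{g+\gamma,\lambda_g(\beta)\}\big]\,d\beta\longrightarrow0 .
$$
Since $\Pr(\mathcal A)\to1$, some realization $(g+\gamma,b')$ lies in $\mathcal U_m$ and is as close to $(g,b)$ as we wish.

(D.) *Conclusion.* The Kuratowski–Ulam theorem (Kechris, 1995, Theorem 8.41) states that a comeager subset of a product of Polish spaces has comeager sections at a comeager set of points. For generic $g$, there is thus a $b$ with $(g,b)\in\bigcap_m\mathcal U_m$. For this pair, $\liminf_n\bar q_n(g,b)=0$.

By Fatou's lemma, $\liminf_nq_n\{g,\lambda_g(b+w)\}=0$ for $\nu$-almost every $w$. Each such $b+w$ belongs to $\mathcal F(\rho_k;\widetilde\beta)$, since any exponent above $\rho_k$ would force $q_n\to1$. The mass distribution principle gives $\dim\mathcal F(\rho_k;\widetilde\beta)\ge\alpha$.

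Finally, intersect the generic sets over all admissible rational $k$. The slow set increases with $k$, so for $D=1$ the bound extends to every real $k\in[3,r]$. $\square$

### B.5 Proof of Theorem 4.2

(A.) We show that $S=\beta_g(\Lambda)$ is $k$-hard for every $g\in\mathcal G$.

(a1.) If $D=2$, then $k=r$ and $\Pi_r=\mathbb R^v$, so $S$ is of flat type. If $D=1$ and $\kappa=r$, each slab in $\mathbb B_0$ is covered by $C\delta^{1-r}\le C\delta^{1-k}$ balls of radius $\delta$. So $S$ is of slab type.

(a2.) Let $D=1$ and $\kappa=p-1<r$. At $(0,\lambda^\circ)$, the matrix (1) is nonzero and annihilates $\lambda^\circ$. It therefore maps some unit vector $e\perp\lambda^\circ$ to a vector $b\ne0$. Choose an open ball $O\subset O^\circ$ on which $|b^\top\phi(z)|\ge2c$.

Let $U$ be a small $\kappa$-dimensional cube around 0 in the orthogonal complement of $\lambda^\circ$, with one edge parallel to $e$. For small $\eta$, continuity of (1) shows that $w\mapsto\ell\{x;\beta_g(\lambda^\circ+w)\}$ is uniformly Lipschitz on $U$. For $x\in\mathbb R\times O$, its derivative along $e$ is at least $c$ in absolute value.

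Partition $U$ into cubes of side comparable to $\delta$. In each column parallel to $e$, only $O(1)$ cubes contain a point with $|\ell|\le\delta$. The images of these cubes are covered by $C\delta^{1-\kappa}\le C\delta^{1-k}$ balls of radius $\delta$.

The ODR is invariant under positive scaling of $\lambda$. Hence $S\subset\beta_g(\lambda^\circ+U)$ once $\Lambda$ is small enough, and $S$ is of slab type.

(B.) Lemma B.1 now gives $\mathbb E\{\mathbb I_{\mathcal A}\int_\Lambda q_n(g+\gamma,\lambda)\,d\lambda\}\to0$ for every $g\in\mathcal G$. The open sets
$$
\bigcup_{n\ge m}\Big\{g\in\mathcal G:\int_\Lambda q_n(g,\lambda)\,d\lambda<1/m\Big\},\qquad m\ge2,
$$
are therefore dense. For $g$ in their intersection, Fatou's lemma gives $\liminf_nq_n(g,\lambda)=0$ for almost every $\lambda\in\Lambda$. $\square$
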